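# Preventing Infectious Disease Under Reinfection: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An outreach campaign that cures a patient also creates a susceptible agent. The $(1-1/e)$-approximation of Wilder, Suen, and Tambe for the MCF-SIS model omits this feedback, since it holds the number of susceptibles fixed. We determine what can be guaranteed when the feedback is restored. We keep their assumption that group sizes do not depend on the policy, and we assume that an infected agent is at least as likely as a susceptible one to be infected at the next step. Let $\gamma$ be the product, over all time steps, of the susceptible fraction of the most infected group under current policy. We give a deterministic polynomial-time algorithm that approximates the maximum averted disease burden within a factor arbitrarily close to

$$\alpha(\gamma)=\min\left\{\gamma,\ \frac{(e-1)\gamma}{1+(e-1)\gamma}\right\}.$$

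For every fixed $\gamma\in(0,1)$, any larger constant factor is NP-hard to achieve. The ratio is strictly above the $1-e^{-\gamma}$ that general results on weak submodularity could certify. It extends to the expected and worst-case values over a finite list of scenarios.

## Introduction

Diseases such as tuberculosis and gonorrhea can be treated, but a cured patient may be infected again. Planners who divide an outreach budget among demographic groups must therefore ask how many cures will last. Wilder, Suen, and Tambe (2018) introduced the MCF-SIS model for this allocation problem. They showed that the averted burden is continuous submodular and obtained a $(1-1/e)$-approximation with their algorithm DOMO.

Their analysis treats the susceptible vector $S^t$ as a constant. In the model itself, $S^t=N^t-I^t$ rises when treatment lowers $I^t$. The difference seems harmless for a disease that affects one percent of the population, but it changes the nature of the problem. An agent exposed to two chains of transmission is protected only when both are broken, so interventions become complements and submodularity fails.

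We ask how rare a disease must be for good allocations to remain computable. Under the two assumptions in the abstract, the answer is governed by prevalence accumulated over the horizon. If $p_t$ is the largest prevalence of any group at time $t$ under current policy, the relevant parameter is $\gamma=\prod_{t<T}(1-p_t)$.

We make four contributions. *First*, we construct a concave relaxation of the nonlinear objective by tracing infections backward along a branching tree. It is accurate to a factor $\alpha(\gamma)$ at every feasible allocation.

*Second*, we give an algorithm, TRIO (Tree Relaxation for Infection Outreach), that maximizes the relaxation in deterministic polynomial time, although the tree may be exponentially large (Theorem 1).

*Third*, we obtain the same ratio for the expected or worst-case value over finitely many scenarios (Theorem 2).

*Fourth*, we prove that $\alpha(\gamma)$ is optimal unless P = NP, even when the groups are ages and all parameters are known (Theorem 3). The threshold changes form at $\gamma=(e-2)/(e-1)\approx0.418$. Above this point the obstacle is overlapping coverage. Below it, the obstacle is finding interventions that complement one another. One consequence is that, when the horizon is unrestricted, no fixed bound on prevalence permits a constant-factor approximation.

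## MCF-SIS with reinfection

There are $n$ groups and $T$ time steps. Group $j$ has $N_j^t>0$ agents at time $t$, of whom $I_j^t$ are infected. As in Wilder, Suen, and Tambe (2018), $N^t$ is given and does not depend on the policy. This is exact when the death rates $d_j$ of infected agents and $\mu_j$ of susceptible agents agree. With contact matrix $\beta$, movement matrix $M$, infected inflow $\tilde I^t$, and clearance rates $\nu$, the dynamics are

$$
\begin{aligned}
\rho_j^t&=(1-\mu_j)\sum_k\beta_{jk}I_k^t/N_k^t,\\
J_j^t&=(N_j^t-I_j^t)\rho_j^t+(1-\nu_j)(1-d_j)I_j^t,\\
I_i^{t+1}&=\sum_jM_{ji}J_j^t+\tilde I_i^t .
\end{aligned}
\tag{1}
$$

These are the original equations with $S^t=N^t-I^t$. All inputs are nonnegative rationals, and $\mu_j,d_j\le1$.

**Interventions:** The planner sets $\nu=L+y$, where $y$ belongs to
$$\mathcal P=\Big\{y:\ 0\le y\le U-L,\ \sum_iy_i\le K\Big\}$$
and $U_i<1$. A bar denotes a value under the status quo $y=0$. Write $\bar a_j=(1-L_j)(1-d_j)$. We assume throughout that $\bar I_j^t<N_j^t$ and that

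$$\bar\rho_j^t\le(1-U_j)(1-d_j)\qquad\text{for all }j\text{ and }t<T.\tag{M}$$

Condition (M) says that being infected does not make an agent less likely to be infected at the next step. It makes $J_j^t$ nondecreasing in both $I_j^t$ and $\rho_j^t$ up to their status quo values. By induction, $0\le I^t\le\bar I^t$ for all $y\in\mathcal P$.

**Optimization formulation:** The burden is $F(y)=\sum_{t=1}^Tc^\top I^t$, for a cost vector $c$ with positive entries. We maximize the averted burden $G(y)=\bar F-F(y)$ over $\mathcal P$. Define

$$p_t=\max_j\bar I_j^t/N_j^t,\qquad\gamma_t=\prod_{\tau<t}(1-p_\tau),\qquad\gamma=\gamma_T.$$

**Why freezing susceptibles is not enough:** Take five groups of size one, with $T=2$ and $\mu=d=0$. Agents move from group 1 to 2 to 3 and then leave, while groups 4 and 5 stay in place. Let $I^0=(p,0,0,p,p)$, and let the only contact be $\beta_{24}=1$. Set $L_2=U_2=1-p$ and $U_1=U_5=K=1/2$, with all other bounds zero.

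Then $I_2^1=p(1-y_1)$, but $I_3^2=(1-I_2^1)p+pI_2^1=p$ for every $y$. If $S^t$ is frozen at its status quo value, the model predicts an additional benefit of $c_3p^2y_1$, which does not exist. For $c_3\gg c_5\gg c_2$, its optimum spends everything on group 1 and averts at most a $c_2/c_5$ fraction of what is possible. Yet $\gamma=(1-p)^2$ can be arbitrarily close to one.

## Algorithmic approach

We now construct a concave function $H$ satisfying $\alpha(\gamma)H\le G\le H$. Call each of $I_j^t,\tilde I_j^t,\rho_j^t,J_j^t$, and $F$ a *quantity*. For a quantity $X$, let $r_X=X(y)/\bar X\in[0,1]$ be the fraction that remains under $y$. Set $r_X=1$ if $\bar X=0$.

The only nonlinear formula in (1) is the one for $J$. Fix $j,t$ with $\bar J_j^t>0$, drop the indices, and define

$$\lambda_1=\frac{(\bar a-\bar\rho)\bar I}{\bar J},\qquad\lambda_2=\frac{(N-\bar I)\bar\rho}{\bar J},\qquad\lambda_3=\frac{\bar I\bar\rho}{\bar J},\qquad s(y)=\frac{(1-d_j)y_j}{\bar a-\bar\rho}.$$

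If $\bar a=\bar\rho$, put $s=0$. In that case (M) forces $(1-d_j)y_j=0$.

**Lemma 1.** *The $\lambda_i$ form a probability vector, and $\lambda_3\le p_t$. For $y\in\mathcal P$, we have $s\in[0,1]$ and $r_J=\Phi(r_I,r_\rho)$, where*

$$\Phi(v_1,v_2)=\lambda_1(1-s)v_1+\lambda_2v_2+\lambda_3(v_1+v_2-v_1v_2).$$

*Proof.* Substitute $I=\bar Ir_I$ and $\rho=\bar\rho r_\rho$ in (1) to obtain the formula. The weights are nonnegative by (M), and setting $y=0$ shows that they sum to one. Condition (M) also gives $(1-d_j)(U_j-L_j)\le\bar a-\bar\rho$, so $s\le1$. Finally, $\bar J=N\bar\rho+(\bar a-\bar\rho)\bar I\ge N\bar\rho$, so $\lambda_3\le\bar I/N\le p_t$. $\square$

The three terms describe an old infection, a new infection, and an old infection whose carrier has been exposed again. The third kind disappears only if both of its causes do.

This suggests assigning to each quantity a random function $B_X(y)$, which we call its *dose*. Use the first rule that applies.

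1. If $X$ is $I_j^0$ or $\tilde I_j^t$, or if $\bar X=0$, then $B_X=0$.
2. If $X=\sum_kw_kX_k$ is the linear formula for $\rho_j^t$, $I_i^{t+1}$, or $F$, then $B_X$ is a copy of $B_{X_k}$ with probability $w_k\bar X_k/\bar X$.
3. If $X=J_j^t$, draw independent copies $B_1$ of $B_{I_j^t}$ and $B_2$ of $B_{\rho_j^t}$. Then $B_X$ equals $B_1+s$, $B_2$, or $\min(B_1,B_2)$, with probabilities $\lambda_1,\lambda_2,\lambda_3$ respectively.

The dose is the total treatment along the least treated branch of an infection's ancestry. The probabilities do not depend on $y$, and each realization is a minimum of linear forms with nonnegative coefficients. Hence

$$H(y)=\bar F\;\mathbb E\min\{1,B_F(y)\}$$

is concave and nondecreasing, with $H(0)=0$.

We will use one observation twice. On $[0,1]^2$, the function $\Phi$ is nondecreasing and affine in each argument. It therefore preserves bounds on its arguments and commutes with expectations over independent arguments.

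**Lemma 2.** *$G(y)\le H(y)$ for all $y\in\mathcal P$.*

*Proof.* We show by induction that $r_X\ge\mathbb E(1-B_X)_+$. Rules 1 and 2 preserve this inequality. For rule 3, put $v_i=(1-B_i)_+$, so that $r_J\ge\mathbb E\,\Phi(v_1,v_2)$. Now use
$$(1-s)v_1\ge(1-B_1-s)_+,\qquad v_1+v_2-v_1v_2\ge\max(v_1,v_2)=(1-\min(B_1,B_2))_+.$$
Taking $X=F$ proves the lemma. $\square$

For the other direction, we use a potential that changes with time:

$$V_t(b)=\frac1{1+\gamma_t(e^b-1)},\qquad b\ge0.$$

It is decreasing in $b$ and nondecreasing in $t$. The next lemma shows that its growth over one step pays for all the reinfection in that step.

**Lemma 3.** *For the function $\Phi$ of any group at time $t$, and all $b_1,b_2\ge0$,*

$$\Phi\big(V_t(b_1),V_t(b_2)\big)\le\lambda_1V_{t+1}(b_1+s)+\lambda_2V_{t+1}(b_2)+\lambda_3V_{t+1}\big(\min(b_1,b_2)\big).$$

*Proof.* Write $p=p_t$ and $v=V_t(b)$. From the definition,
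$$V_{t+1}(b)=\frac{v}{1-p(1-v)}\ge ve^{p(1-v)}.$$
Also, $\gamma_{t+1}\le1$ implies $V_{t+1}(b+\sigma)\ge e^{-\sigma}V_{t+1}(b)$ for every $\sigma\ge0$. Combining these with $e^x\ge1+x$ gives

$$V_{t+1}(b+\sigma)\ge(1-\sigma)v+p\,v(1-v).\tag{2}$$

Let $v_i=V_t(b_i)$, with minimum $v_-$ and maximum $v_+$, and put $\Delta=v_-(1-v_+)$. Then $v_i(1-v_i)\ge\Delta$ for both $i$. Apply (2) to the three terms on the right side of the lemma, with $\sigma=s,0,0$. Their sum is at least
$$\lambda_1(1-s)v_1+\lambda_2v_2+\lambda_3v_++p\Delta.$$
Since $v_1+v_2-v_1v_2=v_++\Delta$, the left side is this expression with $\lambda_3\Delta$ in place of $p\Delta$. Lemma 1 gives $\lambda_3\le p$. $\square$

**Lemma 4.** *$G(y)\ge\alpha(\gamma)H(y)$ for all $y\in\mathcal P$.*

*Proof.* We claim that $r_X\le\mathbb EV_t(B_X)$ when $X$ is $I_j^t$, $\rho_j^t$, or $J_j^{t-1}$. Rule 1 gives equality, rule 2 preserves the bound, and rule 3 preserves it by Lemma 3. Since $V_t\le V_T$, we obtain
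$$G(y)\ge\bar F\;\mathbb EW(B_F(y)),\qquad W=1-V_T.$$

It remains to show that $W(b)\ge\alpha(\gamma)\min(1,b)$. As $W$ is increasing, it suffices to consider $0<b\le1$. We have
$$W''(b)=\frac{\gamma e^b(1-\gamma-\gamma e^b)}{(1-\gamma+\gamma e^b)^3},$$
which changes sign at most once, from positive to negative. The function $bW'(b)-W(b)$ vanishes at zero and has derivative $bW''(b)$. It therefore also changes sign at most once, in the same direction. So $W(b)/b$ has its infimum over $(0,1]$ at an endpoint. The endpoint values are $W'(0)=\gamma$ and $W(1)=\frac{(e-1)\gamma}{1+(e-1)\gamma}$. $\square$

## The TRIO algorithm

TRIO maximizes $H$ by projected supergradient ascent. Let $u_i=\min(K,U_i-L_i)$ and write $y_i=u_iz_i$. The feasible set becomes
$$\mathcal Q=\Big\{z\in[0,1]^n:\sum_iu_iz_i\le K\Big\},$$
which contains zero and every unit vector. We regard $G$ and $H$ as functions of $z$. For $0<\epsilon<1/3$, the algorithm works in
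$$\mathcal Q_\epsilon=(1-\epsilon)\mathcal Q+(\epsilon/n)\mathbf 1\subseteq\mathcal Q.$$

**Algorithm 1** TRIO

1. Set $h=\epsilon^2/(2n)$, $R=\lceil n/h^2\rceil$, and $z^1=(\epsilon/n)\mathbf 1$.
2. For $k=1,\dots,R$:
   - Obtain an affine function $\ell_k$ from the bound oracle at $z^k$.
   - Set $g^k=\nabla\ell_k/\|\nabla\ell_k\|_1$, or $g^k=0$ if the gradient vanishes.
   - Let $z^{k+1}$ be the Euclidean projection of $z^k+hg^k$ onto $\mathcal Q_\epsilon$.
3. Return the $z^k$, $k\le R$, with the largest value $\ell_k(z^k)$.

**Bound oracle:** We avoid enumerating trees by rounding doses to a geometric grid. Below, "poly" means polynomial in $1/\epsilon$ and the input length. The input lists $N^t$ for every $t$, so its length is at least $T$.

**Lemma 5.** *Given $z\in\mathcal Q_\epsilon$, one can compute in polynomial time an affine function $\ell$, with nonnegative coefficients and constant term, such that $\ell\ge H$ on $\mathcal Q$ and $\ell(z)\le(1+\epsilon)H(z)$.*

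*Proof.* Let $\delta=\epsilon/(4T)$. Alongside each dose, construct a number $\hat B$ and a linear form $A$, as follows.

- In rule 1, both are zero.
- When a dose is copied, copy them too.
- When $s$ is added to a dose, add $s$ to $A$. Add $s(z)$ to $\hat B$, and round the result up to an integer power of $1+\delta$, leaving zero unchanged.
- When a minimum is taken, keep the pair with smaller $\hat B$, breaking ties in favor of the first.

By induction, after $t$ time steps,
$$A\ge B\ \text{ on }\mathcal Q,\qquad A(z)\le\hat B\le(1+\delta)^tB(z).$$
For the quantity $F$, replace $A$ by the constant $1$ whenever $\hat B\ge1$, and let $\ell=\bar F\,\mathbb EA$. Then $\ell\ge H$ and $\ell(z)\le(1+\epsilon/2)H(z)$.

A nonzero $s(z)$ is at least $(1-d_j)u_j\epsilon/n$, and $\hat B\le2T$. So $\hat B$ takes polynomially many values. For each quantity and each value $b$, store $\Pr[\hat B=b]$ and the coefficients of $\mathbb E[A;\hat B=b]$. Mixtures and additions update these tables directly. For a minimum, independence gives
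$$\mathbb E[A;\hat B=b]=\mathbb E[A_1;\hat B_1=b]\Pr[\hat B_2\ge b]+\mathbb E[A_2;\hat B_2=b]\Pr[\hat B_1>b],$$
and the probabilities satisfy the same formula with each $A$ replaced by $1$. This uses polynomially many arithmetic operations.

We must also control precision, since an exact trajectory may need exponentially many bits. The value $\bar J$ lies between $\max(N\bar\rho,\bar a\bar I)$ and $N\bar\rho+\bar a\bar I$. Hence the status quo is within a factor $2^T$ of the solution of a rational linear recursion. We can thus decide which $\bar X$ vanish, and the others are at least $2^{-\mathrm{poly}}$.

By Lemma 1, spending $u_j$ on group $j$ averts at least $(1-d_j)u_j\bar I_j^t\sum_ic_iM_{ji}$, for each $t<T$. If all these products vanish, no allocation changes the trajectory. Then $H=0$ by Lemma 4, and we return $\ell=0$. Otherwise, Lemma 2 and the concavity and monotonicity of $H$ give $H(z)\ge2^{-\mathrm{poly}}$ on $\mathcal Q_\epsilon$.

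The computation has $O(T)$ layers, each of which magnifies errors by at most $2^{\mathrm{poly}}$. Indeed, it divides only by input numbers, by nonzero $\bar X$, and, when $(1-d_j)u_j>0$, by $\bar a_j-\bar\rho_j^t\ge(1-d_j)u_j$. Polynomially many bits therefore suffice to overestimate the coefficients of each $s$, and then of $\ell$, within the unused allowance of $\epsilon/2$. $\square$

**Convergence analysis:** Since Lemmas 2 and 4 hold at every feasible point, no rounding of the allocation is needed.

**Theorem 1.** *Under the model assumptions, including (M), TRIO runs in time polynomial in the input length and $1/\epsilon$. It returns $y\in\mathcal P$ with*
$$G(y)\ge(1-3\epsilon)\,\alpha(\gamma)\max_{\mathcal P}G.$$

*Proof.* Let $H^*=\max_{\mathcal Q}H$. By concavity, some $z^*\in\mathcal Q_\epsilon$ has $H(z^*)\ge(1-\epsilon)H^*$. Projection does not increase distances, so
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-2h\langle g^k,z^*-z^k\rangle+h^2.$$
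Summing over $k$ shows that some $k\le R$ satisfies
$$\langle g^k,z^*-z^k\rangle\le\frac n{2hR}+\frac h2\le h.$$

Every coordinate of $z^k$ is at least $\epsilon/n$, so $\|\nabla\ell_k\|_1\epsilon/n\le\ell_k(z^k)\le2H^*$. For this $k$, we get
$$\ell_k(z^k)\ge\ell_k(z^*)-2nhH^*/\epsilon\ge(1-2\epsilon)H^*.$$
The returned point therefore has $H\ge(1-2\epsilon)H^*/(1+\epsilon)\ge(1-3\epsilon)H^*$. Lemmas 2 and 4 give the guarantee.

There are $O(n^3/\epsilon^4)$ iterations. Each projects onto a box intersected with a halfspace, which takes polynomial time and adds polynomially many bits to the common denominator of the iterate. $\square$

The proof uses prevalence only through $\lambda_3\le p_t$. We may therefore replace $p_t$ by the largest $\lambda_3$ at time $t$. This is useful when time steps are short, since $\lambda_3\le\bar\rho/\bar a$.

## Stochastic optimization

Contact rates and prevalences are usually uncertain. Suppose that we are given a finite list of scenarios $\xi$ with probabilities, such as samples from a fitted distribution. They share the feasible set $\mathcal P$, and each satisfies the model assumptions. Let $G_\xi$ be the averted burden in scenario $\xi$, and let $\gamma$ be the smallest of the scenarios' parameters.

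**Theorem 2.** *For either objective $\mathbb E_\xi G_\xi(y)$ or $\min_\xi G_\xi(y)$, a single allocation achieving ratio $(1-3\epsilon)\alpha(\gamma)$ can be computed in deterministic polynomial time.*

*Proof.* Use $\mathbb E_\xi H_\xi$ or $\min_\xi H_\xi$ as the relaxation. Both are concave and nonnegative. Since $\alpha$ is increasing, both inherit the bounds of Lemmas 2 and 4. For the expectation, average the functions $\ell_\xi$ supplied by Lemma 5. For the minimum, choose the $\ell_\xi$ that is smallest at the query point. Each choice meets the specification of Lemma 5, so the proof of Theorem 1 applies. $\square$

## Hardness of approximation

We now show that both branches of $\alpha$ are necessary. Fix a rational $\Gamma\in(0,1)$. For $0<x\le1$, define
$$g_x(f)=\frac{xf}{1-(1-x)f},\qquad f\in[0,1].$$
These functions are increasing, convex, and $1/x$-Lipschitz. They satisfy $g_x\circ g_{x'}=g_{xx'}$.

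**Pooled coverage:** Our intermediate problem has variables $y\in[0,1]^k$ and an integer budget $\sum_iy_i\le K$. It has elements $l=1,\dots,E$, each with a set $A_l\subseteq[k]$ of variables that cover it. It also has pools $v$, with weights $\omega_v$ summing to one. Each pool has a probability vector $(w_{vl})_l$ over the elements. The objective is

$$P(y)=\sum_v\omega_v\,g_\Gamma(f_v(y)),\qquad f_v(y)=\sum_lw_{vl}\Big(1-\prod_{i\in A_l}(1-y_i)\Big).$$

The function $P$ is nondecreasing, and it is convex along any line that transfers budget between two variables. Moving to endpoints of such lines, and rounding up any last fractional variable, shows that $P$ has a 0/1 maximizer. This is the pipage argument of Ageev and Sviridenko (2004).

We use three published results. In a *projection game*, a random question pair $(u,v)$ is answered by labels $a(u),b(v)$, and is won if $\pi_{uv}(a(u))=b(v)$. Its value is the largest probability of winning.

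- For every $\epsilon>0$, it is NP-hard to distinguish set systems in which $K$ sets cover all elements from those in which any $K$ sets cover at most a $1-1/e+\epsilon$ fraction (Feige 1998).
- For some $\epsilon_0>0$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $1-\epsilon_0$. This holds with constant alphabets and uniformly distributed $u$ (the clause–variable game for 3SAT-5 in Feige 1998).
- If a game has value at most $1-\epsilon_1$, its $r$-fold parallel repetition has value at most $2^{-Cr}$. Here $C>0$ depends only on $\epsilon_1$ and the alphabet sizes (Raz 1998).

**Lemma 6.** *For every $\epsilon>0$ there is a constant $\tau>0$ for which it is NP-hard to distinguish $\max P\ge\tau$ from $\max P\le(\alpha(\Gamma)+\epsilon)\tau$.*

*Proof.* With a single uniform pool, the first result above gives a gap between $1$ and $g_\Gamma(1-1/e)+\epsilon$. Since $g_\Gamma(1-1/e)=\frac{(e-1)\Gamma}{1+(e-1)\Gamma}$, this is one branch of $\alpha$. We now obtain the other branch, $\Gamma$.

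Fix an integer $q\ge5/\epsilon$. Take the game from the second result. With probability $1-1/q$, replace $v$ by a blank question and $\pi_{uv}$ by a fixed constant map, following Feige and Kilian (2000). The value is now either $1$ or at most $1-\epsilon_0/q$. Repeat this game a constant number $r$ of times, so that its value is either $1$ or at most $q^{-6}$. From here on, $u$ and $v$ are questions of the repeated game.

Draw $v$, and then draw $u,u'$ independently given $v$. The transition matrix from $u$ to $u'$ is
$$\big(q^{-1}D+(1-q^{-1})\Pi\big)^{\otimes r},$$
where $D$ is symmetric, stochastic, and positive semidefinite, and $\Pi$ resamples uniformly. Its eigenvalues on vectors orthogonal to the constants lie in $[0,1/q]$. So every set $S$ of questions satisfies

$$\Pr[u,u'\in S]\le\Pr[u\in S]\big(\Pr[u\in S]+1/q\big).\tag{3}$$

Create a variable for each pair $(u,a)$, and let $K$ be the number of questions $u$. Let $\tau$ be the reciprocal of the number of labels $b$. Create a pool $(v,b)$ of weight $\tau\Pr[v]$. It gives weight $\Pr[u\mid v]$ to an element $(u,v,b)$, which is covered by the variables $(u,a)$ with $\pi_{uv}(a)=b$. If the game has value $1$, a winning labeling fully covers one pool for each $v$. Hence $\max P\ge\tau$.

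Suppose instead that the value is at most $q^{-6}$. A 0/1 solution selects lists of labels $\mathcal L_u$ with $\mathbb E|\mathcal L_u|\le1$. Put
$$X=|\pi_{uv}(\mathcal L_u)\cap\pi_{u'v}(\mathcal L_{u'})|.$$
Then
$$\mathbb E_v\sum_bf_{v,b}=\mathbb E|\pi_{uv}(\mathcal L_u)|\le1,\qquad\mathbb E_v\sum_bf_{v,b}^2=\mathbb EX.$$
Since $g_\Gamma(f)\le\Gamma f+f^2$, we have $P\le(\Gamma+\mathbb EX)\tau$. It remains to bound $\mathbb EX$.

Label each $u$ by a random member of its list. Label each $v$ by drawing $u'$ and projecting a random member of $\mathcal L_{u'}$. Empty lists are handled arbitrarily. If $X\ge1$ and both lists have size at most $q^2$, this labeling wins with probability at least $q^{-4}$. Markov's inequality and the bound on the game's value therefore give
$$\Pr[X\ge1]\le2q^{-2}+q^4q^{-6}=3q^{-2}.$$

For $j>q$, the set $S_j=\{u:|\mathcal L_u|\ge j\}$ has probability at most $1/q$. The event $X\ge j$ requires $u,u'\in S_j$. By (3),
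$$\mathbb EX=\sum_{j\ge1}\Pr[X\ge j]\le q\cdot\frac3{q^2}+\frac2q\sum_{j>q}\Pr[u\in S_j]\le\frac5q\le\epsilon.\qquad\square$$

**Simulation by an aging population:** The convex function $g_\Gamma$ arises from reinfection. Consider a group with $\mu=d=0$, clearance $1-p$, and contact rate $1$ with itself only. One step takes its prevalence from $x$ to $x(1+p-x)$. Writing $x=p(1-f)$, the averted fraction $f$ becomes
$$\phi(f)=f(1-p+pf).$$
Cross-multiplication shows that $g_{1-p}\le\phi\le g_{1/(1+p)}$. Let $m$ be the largest integer with $(1-p)^{m+2}\ge\Gamma$. The $m$-fold iterate of $\phi$ satisfies
$$g_{(1-p)^m}\le\phi^m\le g_{(1+p)^{-m}},$$
so $\phi^m\to g_\Gamma$ uniformly as $p\to0$.

**Lemma 7.** *Fix $\delta,p_*>0$. A pooled coverage instance can be transformed in polynomial time into an MCF-SIS instance and a number $Z>0$ with these properties:*

- *The instance satisfies the model assumptions, with $\gamma\ge\Gamma$ and every $p_t\le p_*$. It has $c=\mathbf 1$, $d=\mu$, and the aging matrix $M_{i,i+1}=1$.*
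- *Each feasible allocation is a feasible point for $P$, and satisfies $|G(y)/Z-P(y)|\le\delta$.*
- *$\max G/Z\ge\max P-\delta$.*

*Proof.* Choose a small rational constant $p\le p_*$, with $m$ as above, and set
$$\theta=p/k,\qquad t^*=E+2k+1,\qquad\eta=p/(t^*+1),\qquad T=t^*+m+2.$$

Divide the ages into consecutive *blocks*. Put $\mu=d=1$ at the last age of each block and $\mu=d=0$ elsewhere. Unless specified otherwise, an age has no contacts and has $L=U=0$. Initially each age holds one unit of susceptible agents.

A new susceptible cohort of size one enters each block at every step. We say it has *attendance* $\kappa\in(0,1]$ if $\kappa$ units enter at the first age and the remaining $1-\kappa$ join at the second. The default is $\kappa=1$. If the force of infection at the first age is $\rho$, the cohort has prevalence $\kappa\rho$ at the second. We use five kinds of block.

1. *Source.* This is a single age. Through $\tilde I$, it has prevalence $\eta$ at times $1,\dots,E$ and zero otherwise. The pulse at time $l$ represents element $l$.

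2. *Lanes.* Each variable $i$ has two blocks of three ages. Their first ages contact, at rate $1$, the last ages of both lanes of variable $i-1$, or the source if $i=1$. The middle age of the first lane has $U=1-\theta$ and receives the allocation $y_i$. At time $l+2(i-1)$, the entering cohorts of the two lanes have attendances $\kappa_{li}$ and $1-\kappa_{li}$. Here $\kappa_{li}=1-\theta$ if $i\in A_l$, and $\kappa_{li}=\theta$ otherwise.

   The two lanes together multiply pulse $l$ by $1-\kappa_{li}y_i$. So at time $l+2k$, the last ages of the final two lanes have total prevalence $\eta h_l$, where $h_l=\prod_i(1-\kappa_{li}y_i)$.

3. *Delay.* This block has ages numbered $0,\dots,E$. Age $0$ contacts the last ages of the final two lanes at rate $1$. At time $t^*$, age $E+1-l$ has prevalence $\eta h_l$.

4. *Pools.* Each pool $v$ has $m+2$ ages. Its first age contacts delay age $E+1-l$ at rate $pw_{vl}/\eta$, for every $l$. Each of the next $m$ ages contacts itself at rate $1$ and has $L=U=1-p$.

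   Put $\hat f_v=1-\sum_lw_{vl}h_l$. The cohort entering at time $t^*$ acquires prevalence $p(1-\hat f_v)$. It reaches the last age at time $T-1$ with prevalence $p(1-\phi^m(\hat f_v))$. Give every other entering cohort attendance $\eta/(p(1+p)^m)$. Their prevalences never exceed $\eta$.

5. *Output.* This block has two ages. The first contacts the last age of pool $v$ at rate $\omega_v$. The cohort entering at time $T-1$ has size $Z/p$, where $Z=nT/p$ and $n$ is the total number of ages.

Every age with contacts has $\bar\rho\le p\le(1-U)(1-d)$, so (M) holds. Prevalences are at most $\eta$ through time $t^*$, and at most $p$ afterward. Hence
$$\gamma\ge(1-\eta)^{t^*+1}(1-p)^{m+1}\ge(1-p)^{m+2}\ge\Gamma.$$

The large output cohort contributes $Z\sum_v\omega_v\phi^m(\hat f_v)$ to $G$. All other agents together contribute between $0$ and $nT=pZ$. Also, $|\hat f_v-f_v|\le k\theta=p$. Therefore
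$$|G(y)/Z-P(y)|\le p+p/\Gamma+\|\phi^m-g_\Gamma\|_\infty.$$
Finally, multiplying a maximizer of $P$ by $1-\theta$ makes it a feasible allocation and reduces $P$ by at most $p/\Gamma$. The total error is below $\delta$ when $p$ is small enough. $\square$

**Theorem 3.** *Fix $\Gamma\in(0,1)$ and $\epsilon,p_*>0$. Unless P = NP, no polynomial-time algorithm achieves ratio $\alpha(\Gamma)+\epsilon$ on all instances that satisfy the model assumptions and have $\gamma\ge\Gamma$. This holds even with one scenario, the aging matrix, $c=\mathbf 1$, $d=\mu$, and prevalence at most $p_*$ in every group at every time.*

*Proof.* By continuity we may take $\Gamma$ rational, and we may assume $\alpha(\Gamma)+\epsilon\le1$. Apply Lemma 6 with $\epsilon/2$, and then Lemma 7 with $\delta=\epsilon\tau/10$. If $\max P\ge\tau$, the algorithm returns $y$ with
$$P(y)\ge(\alpha(\Gamma)+\epsilon)\tau-2\delta>(\alpha(\Gamma)+\epsilon/2)\tau.$$
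No such $y$ exists in the other case of Lemma 6. Evaluating $P(y)$ therefore distinguishes the two cases. $\square$

Since $\alpha(\Gamma)\to0$ as $\Gamma\to0$, no constant ratio is possible over unrestricted horizons unless P = NP, however small the fixed prevalence bound $p_*$ is.

## Conclusion and additional related work

Theorems 1 and 3 determine the approximation threshold of MCF-SIS with reinfection, for policy-independent group sizes and under (M). They are worst-case statements. The hard instances use artificial demography and large contact rates, and we report no experiments on fitted populations. Letting disease deaths make $N^t$ depend on the policy remains open.

The standard tool for objectives with mild complementarities is the submodularity ratio (Das and Kempe 2011). For monotone set functions with ratio $\gamma$ under a cardinality constraint, greedy achieves $1-e^{-\gamma}$. This is optimal with polynomially many value queries (Harshaw et al. 2019). Lemma 7 produces objectives arbitrarily close to $g_\gamma(\frac1k\sum_iy_i)$, whose submodularity ratio is at most $kg_\gamma(1/k)\to\gamma$. Thus that approach can certify at most $1-e^{-\gamma}$ here.

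Our ratio is strictly larger for every $\gamma\in(0,1)$, because $1-e^{-\gamma}<\gamma$ and $e^\gamma<1+(e-1)\gamma$. Table 1 compares the two.

*Table 1: Ratios when peak prevalence is 1% at every step.*

| Horizon $T$ | $\gamma$ | $1-e^{-\gamma}$ | $\alpha(\gamma)$ |
|---|---|---|---|
| 5 | 0.951 | 0.614 | 0.620 |
| 25 | 0.778 | 0.541 | 0.572 |
| 100 | 0.366 | 0.307 | 0.366 |

Other work on nonlinear SIS control changes the objective. Dung and Ly (2026) minimize a supermodular upper bound obtained by linearization. Cheng et al. (2024) use submodular covering to enforce a sufficient condition for a steady-state target. For network cascades, Srivastava and Teng (2024) study immunization through approximate submodularity, and Kangaslahti et al. (2026) give a ratio that grows with the square root of the number of treatment candidates. Barman, Fawzi, and Fermé (2021) find tight thresholds for concave rewards of coverage counts, whereas reinfection creates convex rewards of covered fractions.

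Several of our ingredients are classical. Backward tracing underlies duality for the contact process (Liggett 1985) and the branching representation of logistic equations (McKean 1975). Truncated linear relaxations of coverage appear in Ageev and Sviridenko (2004), and the supergradient and list-decoding arguments are standard. The new steps are the relaxation through the least treated branch, the potential that determines its exact loss, and the matching reduction.
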